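# GLOBAL CURVATURE OF ALMOST EVERY GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The global curvature of a graph is the curvature of the $d$-dimensional space into which it embeds with the least average distortion. So far it has been computed for a few highly structured families. In this paper, we ask what it is for a uniformly random graph on $n$ nodes. We show that the curvature is exactly $-\infty$ until the dimension reaches $n^{4/5}$, up to logarithmic factors, and is finite from then on. In dimension at least $0.71n$ it converges to $\pi^2/4$, and we find the limiting shape of the loss as a function of curvature. Thus, almost every graph is as hyperbolic as a tree in low dimension and is spherical in high dimension. The main tool is a bound, tight up to logarithms, on how well a low-rank Gram matrix with small entrywise $\ell_1$ norm can fit a random graph.

## 1 INTRODUCTION

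The curvature of an embedding space is often fitted to the data (Gu et al., 2019; Li et al., 2023), and a negative value is commonly read as a sign of hierarchy. Prokhorenkova et al. (2020) formalized the fitted value as *global graph curvature*. They computed it for several simple graphs and observed that real networks tend to look hyperbolic in low dimension and less so in higher dimension.

To interpret such a measurement, one should know what it returns when there is nothing to find. We therefore ask: *what is the global curvature of a typical graph, and how does it depend on the dimension?*

We show that for almost every graph it moves from $-\infty$ to $\pi^2/4$ as the dimension grows. Below dimension $n^{4/5+o(1)}$, no embedding does as well as making all distances equal to one. That configuration ignores the edges, and it can be approached only by sending the curvature to $-\infty$. Above this dimension the edges can be exploited, and the optimal curvature becomes finite. In high dimension the best space is the sphere on which orthogonal directions are at distance one.

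Consequently, neither a very negative optimal curvature nor its disappearance in high dimension is by itself evidence of structure. Both occur for pure noise.

We do not find the exact curvature between the threshold and dimension $0.71n$. There we prove two-sided bounds on it and determine the optimal gain in distortion up to logarithms.

## 2 BACKGROUND AND RELATED WORK

**Distortion and global curvature** Let $M_c^d$ be the $d$-dimensional sphere, Euclidean space or hyperbolic space of curvature $c$. For a connected graph $G$ on $V=\{1,\dots,n\}$ and a map $f:V\to M^d_c$, let $\rho_{uv}$ be the distance between $f(u)$ and $f(v)$. Put
$$D(f)=\binom n2^{-1}\sum_{u<v}\frac{|\rho_{uv}-d_G(u,v)|}{d_G(u,v)},\qquad D_{opt}(G,d,c)=\min_f D(f).$$
The distortion-based curvature is $C_d^{dist}(G)=\arg\min_c D_{opt}(G,d,c)$. It equals $-\infty$ if the infimum is approached only as $c\to-\infty$. Nothing changes once $d\ge n-1$, so we assume $2\le d\le n$.

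**Known values** Prokhorenkova et al. (2020) obtain $-\infty$ for stars and, using Sarkar (2011), for trees. They obtain $(2\pi/n)^2$ for the cycle, and treat the complete graph in dimension $n-2$. Bläsius et al. (2026) study how curvature affects the dimension needed to reconstruct a graph by thresholding distances, which is a different objective. We know of no earlier theorem on the distortion-based curvature of random graphs.

**Low-rank matrices and random graphs** The closest technical predecessor is the minrank bound of Golovnev et al. (2018), who count sparse low-rank matrices through their sparse row and column bases. Our matrices are only approximately sparse, so we combine their idea with leverage score sampling (Drineas et al., 2008). The exponent $4/5$ needs a further argument, which uses positive semidefiniteness to control the heaviest rows. Rademacher complexities of other matrix classes were studied by Srebro & Shraibman (2005). In high dimension we meet a semidefinite program resembling the Lovász number of a random graph (Juhász, 1982), and we use the rank reduction of Barvinok (1995) and Pataki (1998).

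## 3 GLOBAL CURVATURE OF A RANDOM GRAPH

### 3.1 DEFINITIONS

From now on $G\sim G(n,1/2)$, and "w.h.p." means with probability tending to one. The letter $C$ denotes positive constants that may change from line to line.

W.h.p. $G$ has diameter two. Making all distances equal to one would then give distortion
$$D_0=\frac{\text{number of non-edges}}{2\binom n2}=\frac14+o(1).$$
In any dimension $d\ge2$, equally spaced points on a circle of radius $1/2$ approach this value as $c\to-\infty$. This is the embedding of the complete graph used by Prokhorenkova et al. (2020). The question is whether anything does better.

### 3.2 THEORETICAL ANALYSIS

#### 3.2.1 LOW DIMENSION

The following theorem is proved in Appendix C.2.

**Theorem 3.1.** *There is a constant $C$ such that w.h.p., for all $2\le d\le n^{4/5}/(C\log^{10}n)$ and all real $c$, we have $D_{opt}(G,d,c)>D_0$. Hence $C_d^{dist}(G)=-\infty$ for all these $d$.*

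The intuition is as follows. Fitting $n$ nearly equidistant points into $d$ dimensions costs a total error of order $n^2/d$. Adapting them to the edges recovers at most about $d^{3/2}$. For very negative $c$, both quantities are divided by $\sqrt{-c}$. While the cost exceeds the gain, it is best to scale both to zero.

#### 3.2.2 INTERMEDIATE DIMENSION

The exponent $4/5$ is sharp (see Appendix C.3).

**Theorem 3.2.** *There is a constant $C$ such that w.h.p., for all $Cn^{4/5}\le d\le n$, the minimum over $c$ is attained, and*
$$\frac{d^{3/2}}{Cn^2}\le D_0-\min_cD_{opt}(G,d,c)\le \frac{Cd^{3/2}\log^{25}n}{n^2}.$$
*Every $c\in C_d^{dist}(G)$ satisfies $-C\min\{\log^{50}n,(n/d)^3\}\le c\le \pi^2/4+o(1)$.*

The embedding that beats $D_0$ gives private coordinates to about $d$ landmark nodes. Every other node is moved slightly away from the landmarks to which it is not adjacent.

#### 3.2.3 HIGH DIMENSION

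For $c<\pi^2$ define the continuous, strictly increasing function
$$\ell(c)=\frac{\tan(\sqrt c/2)}{\sqrt c}\ \ (c>0),\qquad \ell(0)=\frac12,\qquad \ell(c)=\frac{\tanh(\sqrt{-c}/2)}{\sqrt{-c}}\ \ (c<0).$$

**Theorem 3.3.** *There is a deterministic sequence $\Gamma_n=\Theta(n^{3/2})$ such that for every fixed $c<\pi^2/4$, w.h.p., for all $d\ge0.71n$,*
$$D_{opt}(G,d,c)=D_0-(\ell(c)+o(1))\,\Gamma_n/n^2 .$$
*Moreover, w.h.p., for all $d\ge 0.71n$, every element of $C_d^{dist}(G)$ equals $\pi^2/4+o(1)$.*

The proof is in Appendix C.4. Near a regular simplex, all curvatures lead to the same optimization problem over Gram matrices. The factor $\ell(c)$ converts changes in Gram entries into changes in distances. It pays to increase $c$ as long as a large simplex with unit sides fits in the space, which is up to $\pi^2/4$. In particular, the best sphere gains asymptotically $4/\pi$ times as much as Euclidean space.

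## 4 CONCLUSION

We showed that the global curvature of almost every graph is $-\infty$ up to dimension $n^{4/5+o(1)}$, finite beyond it, and asymptotically $\pi^2/4$ in high dimension. This gives a baseline against which fitted curvatures can be judged. We leave open whether the value $\pi^2/4$ already appears for all $d\gg n^{4/5}$.

## A GEOMETRICAL FACTS

For a matrix, $\|M\|_1$ is the sum of the absolute values of its entries, $\|M\|_F$ is the Frobenius norm, and $\|M\|$ is the operator norm. Scalar functions act entrywise, and $x_\pm=\max(\pm x,0)$. The matrix $M_U$ agrees with $M$ on $U\times U$ and is zero elsewhere. We write $J=\mathbf 1\mathbf 1^T$ and abbreviate "positive semidefinite" to PSD.

Let $\kappa=\sqrt{|c|}$. Put $\lambda=1/\kappa$ if $c<-1$, and $\lambda=1$ otherwise.

**Gromov products** Fix $o\in M_c^d$, write $|xy|$ for distance, and let $Z(x,y)=|ox|+|oy|-|xy|$. Then $0\le Z(x,y)\le2\min(|ox|,|oy|)$. The kernel $Z$ is PSD, because all three geometries have negative type (Faraut & Harzallah, 1974). For $c<-1$, Gromov hyperbolicity (Bridson & Haefliger, 1999) gives
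$$Z(x,y)\ge\min\{Z(x,z),Z(z,y)\}-C\lambda. \tag{1}$$
Let $x'$ be the point of the segment $ox$ at distance $\min(|ox|,r)$ from $o$. The triangle inequality and two applications of (1) give
$$Z(x',y')=\min\{Z(x,y),2r\}+O(\lambda). \tag{2}$$
If $c<-1$ and $o$ is the midpoint of $yz$, then $\cosh\kappa|xy|+\cosh\kappa|xz|=2\cosh(\kappa|xo|)\cosh(\kappa|yz|/2)$. Therefore
$$|xo|=\max(|xy|,|xz|)-|yz|/2+O(\lambda). \tag{3}$$

**From distances to Gram entries** For $c\le3$ let $w_c(\rho)$ be
$$\frac{\cos\kappa\rho-\cos\kappa}{1-\cos\kappa},\qquad 1-\rho^2,\qquad \frac{\cosh\kappa-\cosh\kappa\rho}{\cosh\kappa-1}$$
for $c>0$, $c=0$ and $c<0$, respectively. This function decreases on the range of distances, with $w_c(0)=1$ and $w_c(1)=0$. Let $g_c=w_c^{-1}-1$, extended continuously by constants outside its domain. Differentiation gives three facts.

**(G1)** For fixed $K$, we have $|w_c'|=O(1/\lambda)$ on $[0,1+K\lambda]$.

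**(G2)** There is a $C\lambda$-Lipschitz function $\psi$ with $0.99(\rho-1)_+\le\psi(w_c(\rho))\le(\rho-1)_+$. For $c\le0$ take $\psi=(g_c)_+$. For $c>0$ truncate this function at $0.99(\pi/\kappa-1)$, which removes the singularity at antipodal points.

**(G3)** Uniformly for $c$ in a compact subset of $(-\infty,\pi^2/4]$, the function $g_c$ is $\frac12$-Hölder on bounded intervals and has bounded second derivative on $[-\frac12,\frac12]$. Also $g_c'(0)=-\ell(c)$. Hence, for bounded $x,y$,
$$|g_c(x)-g_c(x-y)+\ell(c)y|\le C(|x||y|^{1/2}+y^2). \tag{4}$$
Here we use Taylor's formula if $|x|,|y|\le\frac14$ and the Hölder bound otherwise.

**Lemma A.1.** *For finitely many points in $M_c^d$, $c\le 3$, the matrix $W=w_c(\rho)$ has rank at most $d+2$, and $W+zz^T$ is PSD on $\mathbf 1^\perp$. Here $z=0$ for $c\ge0$, while for $c<0$*
$$z=W\mathbf 1/\sqrt q,\qquad q=\sum_{u,v}\frac{\cosh\kappa\rho_{uv}}{\cosh\kappa-1}.$$

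*Proof.* For $c\ge0$, $W$ is a Gram matrix plus a matrix of the form $s\mathbf 1^T+\mathbf 1s^T$. The two ranks are at most $d+1$ and $1$ on the sphere, and at most $d$ and $2$ in Euclidean space.

For $c<0$, the matrix $Q=\cosh(\kappa\rho)/(\cosh\kappa-1)$ is a Gram matrix for a form of signature $(1,d)$, and $W+Q$ is a multiple of $J$. Since $\mathbf 1^TQ\mathbf 1=q>0$, the reverse Cauchy–Schwarz inequality gives $x^TQx\le(x^TQ\mathbf 1)^2/q$. For $x\perp\mathbf 1$ this is the claim. ∎

## B LOW-RANK MATRICES AND THE RANDOM GRAPH

Let $E_{uv}=1$ on edges, $E_{uv}=-1$ on non-edges, and $E_{uu}=0$. W.h.p. $\|E\|\le3\sqrt n$ and all row sums of $E$ are $O(\sqrt{n\log n})$. Bounds of the same order hold in expectation.

For a set $\mathcal A$ of matrices let $R(\mathcal A)=\mathbb E\sup_{M\in\mathcal A}|\langle E,M\rangle|$. Call $r=\sup_{M\in\mathcal A}\|M\|_F$ its radius, and let $N(\mathcal A,\nu)$ be its Frobenius covering number. We use three standard facts (Ledoux & Talagrand, 1991).

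* *Concentration.* A convex or concave $r$-Lipschitz function of $E$ deviates from its mean by more than $tr$ with probability at most $Ce^{-t^2/C}$. In particular, for $N$ sets of radius at most $r$, we have $R(\bigcup\mathcal A_i)\le\max R(\mathcal A_i)+Cr\sqrt{\log N}$.
* *Contraction.* For symmetric matrices, applying to each pair $\{u,v\}$ a 1-Lipschitz function that vanishes at zero at most doubles $R$.
* *Dudley's bound.* If all matrices in $\mathcal A$ are supported on the same $p$ entries, then for every $\nu_0>0$,
$$R(\mathcal A)\le C\Big(r+\nu_0\sqrt p+\int_{\min(\nu_0,r)}^r\sqrt{\log N(\mathcal A,\nu)}\,d\nu\Big).$$

### B.1 COUNTING APPROXIMATELY LOW-RANK SPARSE MATRICES

Let $\mathrm{nz}_u(B)$ be the number of nonzero entries in row $u$ of $B$.

**Lemma B.1.** *Let $\nu>0$ and $q\ge1$. Let $\mathcal B$ consist of the symmetric $n\times n$ matrices $B$ with entries in $n^{-3}\mathbb Z\cap[-1,1]$ for which some orthogonal projection $\Pi$ satisfies*
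$$\|B-\Pi B\Pi\|_F\le\nu,\qquad\sum_u\Pi_{uu}(1+\mathrm{nz}_u(B))\le q.$$
*Then $\log N(\mathcal B,C\nu)\le Cq\log^2n$.*

*Proof.* Fix $B$ and $\Pi$. Round $\min(1,C\,\Pi_{uu}\log n)$ up to a positive multiple $\pi_u$ of $n^{-2}$. Let $S$ be diagonal with independent entries, equal to $\pi_u^{-1/2}$ with probability $\pi_u$ and to zero otherwise. Let $S'$ be an independent copy.

The matrix $\Pi S^2\Pi$ has mean $\Pi$. It is a sum of independent PSD terms, and the non-deterministic ones have norm at most $1/(C\log n)$. By the matrix Chernoff bound (Tropp, 2012), $\Pi S^2\Pi\succeq\Pi/2$ with probability at least $0.99$. The same holds for $S'$.

Put $F=B-\Pi B\Pi$. Each of $SF$, $FS'$ and $SFS'$ has expected squared Frobenius norm $\|F\|_F^2$. The sum of $1+\mathrm{nz}_u(B)$ over the selected indices has expectation $O(q\log n)$. By Markov's inequality, we can fix an outcome in which both spectral bounds hold, these three norms are $O(\nu)$, and this sum is $O(q\log n)$.

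Record $(S,S',SB,BS')$. This takes $O(q\log^2n)$ bits, so it suffices to show that matrices $B_1,B_2$ with the same record are $O(\nu)$ apart. Let $A_i=\Pi_iB_i\Pi_i$. The spectral bounds give $P_1,P_2$ of norm at most $\sqrt2$ with $A_1=P_1SA_1$ and $A_2=A_2S'P_2$. For $Y=A_1-A_2$ we get $(I-P_1S)Y(I-S'P_2)=0$, that is,
$$Y=P_1SY+YS'P_2-P_1SYS'P_2.$$
Since $S(B_1-B_2)=0=(B_1-B_2)S'$, we may replace $Y$ on the right by $F_2-F_1$. Hence $\|Y\|_F=O(\nu)$, and so $\|B_1-B_2\|_F=O(\nu)$. ∎

### B.2 GRAM MATRICES WITH SMALL $\ell_1$ NORM

Let $\mathcal X(k,m)$ be the set of PSD $n\times n$ matrices $X$ with rank at most $k$, diagonal entries at most one, and $\|X\|_1\le m$. Its radius is at most $\sqrt m$. Put
$$\Delta_k=\min\{n^{3/2},\ (k^{3/2}+n)\log^{25}n\}.$$

**Lemma B.2.** $R(\mathcal X(k,m))\le C(m/\log n+\Delta_k)$.

*Proof.* We always have $|\langle E,X\rangle|\le n\|E\|$. By monotonicity in $m$, it remains to prove $R=O(m/\log n)$ when $(k^{3/2}+n)\gamma^{-5}\le m\le n^2$, where $\gamma=\log^{-5}n$.

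Sort the rows by decreasing $\ell_1$ norm. The union over all orders costs $O(\sqrt{mn\log n})$, so we may fix the order. Cut the indices into blocks $[2^j,2^{j+1})$. A block starting at index $a$ has at most $a$ rows, each of norm at most $m/a$.

Take blocks $T,L$ starting at $a\le b$, and let $\mathcal A$ be the set of restrictions of our matrices to $T\times L$. There are $O(\log^2n)$ pairs of blocks, so it suffices to show
$$R(\mathcal A)=O(\gamma m\log^2n). \tag{5}$$
Each restriction has nuclear norm at most $\sqrt{ab}$, and $\mathbb E\|E_{T\times L}\|=O(\sqrt b)$. If $b<k/\gamma^2$, this gives $R(\mathcal A)=O(b^{3/2})=O(\gamma m)$.

So assume $b\ge k/\gamma^2$, and let $\nu\ge\nu_0:=\gamma m/\sqrt{ab}\ge1$. Put
$$\theta=1\ \text{ if }a\ge k/\gamma^2,\qquad\theta=\sqrt{k/(\gamma^2b)}\le 1\ \text{ otherwise}.$$
In the second case $T\ne L$. Let $M$ be $X_{T\cup L}$ with the rows and columns of $T$ multiplied by $\theta$.

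We sparsify $M$. On $L\times L$, delete the entries with $|X_{uv}|<\theta^2\nu^2/m$. Elsewhere, delete those with $|X_{uv}|<\nu^2/m$. Round the rest toward zero to multiples of $n^{-3}$. The resulting matrix $B$ satisfies $\|B-M\|_F\le2\theta\nu$ and
$$\mathrm{nz}_u(B)\le\frac{m^2}{a\nu^2}\quad(u\in T),\qquad\mathrm{nz}_u(B)\le\frac{m^2}{b\theta^2\nu^2}\quad(u\in L).$$

Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalues at least $\sigma=\theta\nu/\sqrt k$. Then $\|B-\Pi B\Pi\|_F\le3\theta\nu$ and $\operatorname{tr}\Pi\le k$. Since $M$ is PSD, $\Pi\preceq M/\sigma$, so $\Pi_{uu}\le\theta\sqrt k/\nu$ on $T$. Therefore
$$\sum_u\Pi_{uu}(1+\mathrm{nz}_u(B))\le k+\frac{m^2}{\nu^2}\Big(\frac k{b\theta^2}+\min\Big\{\frac ka,\frac{\theta\sqrt k}\nu\Big\}\Big)\le k+\frac{2\gamma^2m^2}{\nu^2}.$$
For $a<k/\gamma^2$, the last step uses
$$\frac{\theta\sqrt k}{\nu_0}=\frac{k\sqrt a}{\gamma^2m}\le \frac{k^{3/2}}{\gamma^3m}\le\gamma^2.$$

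On $T\times L$ we have $X=M/\theta$. Hence Lemma B.1 gives
$$\log N(\mathcal A,C\nu)\le C(k+\gamma^2m^2/\nu^2)\log^2n.$$
Dudley's bound with cutoff $C\nu_0$ yields $R(\mathcal A)=O(\gamma m+\sqrt{km}\log n+\gamma m\log^2n)$. This implies (5). ∎

Call $M$ a *$(k,m)$-matrix* if $M=X-X'+s\mathbf 1^T+\mathbf 1s^T$ with $X,X'\in\mathcal X(k,m)$, $\|s\|_\infty\le1$ and $\|s\|_1\le m/n$.

**Proposition B.3.** *W.h.p., for all $k\ge 1$ and $m$, all $(k,m)$-matrices $M$, all $U\subseteq V$, and all 1-Lipschitz $\psi$ with $\psi(0)=0$,*
$$|\langle E,\psi(M)_U\rangle|\le C(m/\log n+\Delta_k).$$

*Proof.* It suffices to treat integers $k\le n$ and $n\le m\le n^2$. Fix $k,m,U,\psi$. The terms containing $s$ contribute $O(m\sqrt{\log n/n})$ to $R$. So Lemma B.2 and contraction give the bound for the expected supremum over $M$. The radius is $O(\sqrt m)$.

The entries of $M$ lie in $[-4,4]$. On this interval the functions $\psi$ have a uniform $1/n$-net of size $e^{O(n)}$, and passing to the net costs at most $n$. A union bound over the $e^{O(n)}$ choices of $k,m,U,\psi$ costs $O(\sqrt{mn})=O(m/\log n+n\log n)$. ∎

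## C CURVATURE OF THE RANDOM GRAPH

Unless we take expectations, we assume that $G$ has all the w.h.p. properties above. For an embedding $f$ put $\delta_{uv}=\rho_{uv}-1$ for $u\ne v$, and $\delta_{uu}=0$. Summing over ordered pairs of distinct nodes, define
$$H(M)=\sum_{u\sim v}|M_{uv}|-\frac12\sum_{u\not\sim v}M_{uv}.$$
This function is convex, positively homogeneous and 1-Lipschitz for $\|\cdot\|_1$. Directly from the definition of distortion,
$$H(\delta)\le n(n-1)(D(f)-D_0)\le H(\delta)+\|(\delta-1)_+\|_1. \tag{6}$$
With $\omega(x)=\frac34x_++\frac14x_-$, we also have
$$H(M)=\sum_{u\ne v}\Big(\tfrac14(M_{uv})_++\tfrac34(M_{uv})_-\Big)+\langle E,\omega(M)\rangle. \tag{7}$$
For $M$ with zero diagonal this implies
$$H(M)\ge\tfrac14\|M\|_1-\tfrac34|\langle E,M_+\rangle|. \tag{8}$$

### C.1 STRUCTURE OF GOOD EMBEDDINGS

We first remove the nodes whose distance from the center of the configuration is atypical.

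**Lemma C.1.** *Suppose $H(\delta)\le0$. Then $c\le\pi^2/4+o(1)$ and $\|\delta\|_1\le C\lambda n^2$. Moreover, there is a set $U$ with $|U|\ge n/2$ such that $\delta_{uv}\le C\lambda$ on $U$ and*
$$H(\delta-\delta_U)\ge\tfrac18\|\delta-\delta_U\|_1. \tag{9}$$

*Proof.* Put $b=\lambda+\|\delta\|_1/n^2$. Let $o$ be a midpoint of $f(v_1)f(v_2)$ for some $v_1\ne v_2$, and let $a_u=|o\,f(u)|-1/2$. Then
$$|a_u|\le|\delta_{uv_1}|+|\delta_{uv_2}|+|\delta_{v_1v_2}|+C\lambda,$$
by (3) if $c<-1$ and by the triangle inequality otherwise. By averaging, choose $v_1,v_2$ so that $\sum_u|a_u|\le Cbn$. Write $Z_{uv}=Z(f(u),f(v))$. For $u\ne v$ we have $\delta_{uv}=a_u+a_v-Z_{uv}$, so $\sum_{u\ne v}Z_{uv}\le Cbn^2$.

Let $K$ be a large constant. Until it is fixed, $C$ does not depend on it. Define
$$U=\{u:|a_u|\le K^4b\},\qquad F_u=\{v:Z_{uv}>K^2b\}.$$
Then $|V\setminus U|\le Cn/K^4$. We claim that $|F_u|\le Cn/K$. For $c\ge-1$ this follows from $Z_{uv}\le2a_v+1$. For $c<-1$, inequality (1) gives $Z_{vv'}\ge K^2b/2$ for all $v,v'\in F_u$, and the claim follows from the bound on the sum of $Z$.

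Let $u\notin U$ and $v\ne u$. If $v\notin F_u$, then $|\delta_{uv}-a_u|\le|a_v|+K^2b$. In any case $(\delta_{uv})_+\le|a_u|+|a_v|$. Hence
$$\sum_{v\ne u}|(\delta_{uv})_+-(a_u)_+|\le\frac{Cn|a_u|}K,\qquad\sum_v|\delta_{uv}|\ge\frac{n|a_u|}2.$$
Since the row sums of $E$ are $o(n)$, we get $|\sum_vE_{uv}(\delta_{uv})_+|\le Cn|a_u|/K$. The sum of $\delta_+$ over pairs with both ends outside $U$ is at most $2|V\setminus U|\sum_{u\notin U}|a_u|$. Thus
$$|\langle E,(\delta-\delta_U)_+\rangle|\le (C/K)\|\delta-\delta_U\|_1 .$$
Fix $K$ so large that (8) gives (9) and $|U|\ge n/2$.

On $U$ we have $\delta\le2K^4b$, so it remains to bound $b$ and $c$. If $c<-1$, apply (2) with $r=K^4b$. It gives a PSD matrix $\tilde Z$ with diagonal $O(b)$ such that
$$(\delta_{uv})_+=(a_u+a_v-\tilde Z_{uv})_++O(\lambda)\qquad(u\ne v\in U).$$
If $c\ge-1$, the same holds with $\tilde Z=Z_U$ and no error term. Apply Proposition B.3 with $k=n$ and $m=n^2$, after dividing by $Cb$. Together with (8) and (9), it gives
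$$0\ge H(\delta)\ge\tfrac18\|\delta\|_1-o(bn^2)-C\lambda n^2\,\mathbb 1_{c<-1}.$$
Hence $b=O(\lambda)$, and $\|\delta\|_1=o(n^2)$ if $c\ge-1$.

Finally, let $c>0$. The diameter $\pi/\kappa$ is then at least $1-o(1)$. Also $0\le\sum_{u,v}\cos\kappa\rho_{uv}=n^2(\cos\kappa+o(1))$. So $\kappa\le\pi/2+o(1)$. ∎

**Proposition C.2.** *Suppose $H(\delta)\le0$. Let $W=w_c(\rho)_U$, with $U$ from Lemma C.1, and let $m=\|W\|_1$. Then*
$$\frac{n^2}{Cd}\le m\le C\Delta_d,\qquad\|\delta\|_1\le C\lambda\Delta_d,\qquad H(\delta)\ge-C\lambda\Delta_d.$$

*Proof.* By (G1), the entries of $W$ are bounded and $m\le n+C\|\delta\|_1/\lambda$. By Lemma A.1,
$$n^2/4\le(\operatorname{tr}W)^2\le(d+2)\|W\|_F^2\le Cdm.$$

Work on the index set $U$ and take $z$ from Lemma A.1. For $c<0$ we have $q\ge\sum_{u\ne v}e^{-\kappa|\delta_{uv}|}\ge n^2/C$, by Jensen's inequality and Lemma C.1. So $|z_u|\le\frac Cn\sum_v|W_{uv}|$.

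Let $P$ project onto $\mathbf 1^\perp$. The matrix $X=P(W+zz^T)P$ is PSD and has rank at most $d+3$. Expanding the projections gives, on $U$,
$$W=X-zz^T+s\mathbf 1^T+\mathbf 1s^T,\qquad\|s\|_\infty,\|z\|_\infty\le C,\quad\|s\|_1,\|z\|_1\le Cm/n. \tag{10}$$
Thus $W/C$ is the restriction to $U$ of a $(d+3,m)$-matrix. Proposition B.3 and (G2) give
$$|\langle E,(\delta_U)_+\rangle|\le0.01\|\delta_U\|_1+C\lambda(m/\log n+\Delta_d).$$
With (8) and (9), this yields $0\ge H(\delta)\ge\frac1{10}\|\delta\|_1-C\lambda\Delta_d$. The remaining claims follow. ∎

### C.2 PROOF OF THEOREM 3.1 (LOW DIMENSION)

Suppose $D(f)\le D_0$. Then $H(\delta)\le0$ by (6), and Proposition C.2 gives
$$n^2\le Cd\Delta_d\le C(d^{5/2}+nd)\log^{25}n.$$
This fails in the stated range of $d$. For each $c$ the minimum over $f$ is attained, since bounded distortion forces bounded distances. Hence $D_{opt}(G,d,c)>D_0$ for every $c$. By Section 3.1, $D_{opt}(G,d,c)\to D_0$ as $c\to-\infty$. ∎

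### C.3 PROOF OF THEOREM 3.2 (INTERMEDIATE DIMENSION)

Let $k=\lfloor\min(d/2,n/100)\rfloor$, $T=\{1,\dots,k\}$ and $t=\sqrt k/(100n)$. Take orthonormal vectors $e_1,\dots,e_k,e'_1,\dots,e_k'$ in $\mathbb R^d$. Put
$$x_u=e_u\quad(u\in T),\qquad x_v=t\sum_{u\in T}E_{uv}e_u\quad(v\notin T).$$
Split $V$ into $k$ groups of size at most $2n/k$. To each vector in group $i$ add a multiple of $e_i'$, so that its squared norm becomes $1+2t$ on $T$ and $1$ outside $T$. Divide all vectors by $\sqrt2$ to obtain a Euclidean embedding $f$.

All distances are at most two, so (6) holds with equality. The $O(n^2/k)$ pairs inside groups affect $H(\delta)$ by $O(n^2/k)$. The other pairs are of three types.

* Between $T$ and its complement, $\rho_{uv}^2=1+t-tE_{uv}$. Edges have length exactly one, and each node of $T$ has at least $0.48n$ non-neighbors outside $T$. Up to the error above, these pairs contribute at most $-0.47tkn$.
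* Inside $T$, $\rho_{uv}^2=1+2t$. These pairs contribute at most $tk^2\le0.01tkn$.
* Outside $T$, $\rho_{uv}^2=1-t^2(A^TA)_{uv}$, where $A$ consists of the first $k$ rows of $E$. These pairs contribute at most $t^2n\|A\|\|A\|_F\le3t^2n^2\sqrt k=0.03tkn$.

Therefore
$$n(n-1)(D(f)-D_0)\le-k^{3/2}/250+O(n^2/k)\le-d^{3/2}/C \tag{11}$$
once $d\ge Cn^{4/5}$.

By Proposition C.2, every embedding that is at least as good gains at most $C\lambda\Delta_d$ on this scale. So it has $\lambda\ge d^{3/2}/(C\Delta_d)$, which means $c\ge-C\Delta_d^2/d^3$. By Lemma C.1 it also has $c\le\pi^2/4+o(1)$. These embeddings have bounded curvature and bounded distances, so the minimum is attained by compactness. The stated bounds follow from $\Delta_d\le\min\{n^{3/2},2d^{3/2}\log^{25}n\}$. ∎

### C.4 PROOF OF THEOREM 3.3 (HIGH DIMENSION)

We restrict $c$ to $[-C_0,\pi^2/4]$ for an arbitrary fixed $C_0$. Constants may depend on $C_0$.

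**The linearized problem** Let $\mathcal Y$ be the convex set of PSD matrices with diagonal entries at most one and operator norm at most $n^{0.45}$. Its elements satisfy $\|Y\|_F^2\le n^{1.45}$. For symmetric $S$ define
$$\Phi(S)=\min_{Y\in\mathcal Y}H(S-Y),\qquad\Gamma_n=-\min_{t\in\mathbb R}\mathbb E\,\Phi(tJ)\ge0.$$
The function $\mathbb E\,\Phi$ is convex, ignores the diagonal, and is invariant under permutations of the nodes. Averaging over permutations gives
$$\mathbb E\,\Phi(S)\ge-\Gamma_n\quad\text{for every deterministic symmetric }S. \tag{12}$$
By (7), $\mathbb E\,\Phi(tJ)\ge|t|n(n-1)/4-n^{1.725}$. So a minimizer $t$ exists and satisfies $t^2n^2=O(n^{1.45})$.

**Upper bound** Fix this $t$ and a curvature $c<\pi^2/4$. By concentration, w.h.p. some $Y\in\mathcal Y$ has $H(tJ-Y)\le-\Gamma_n+o(n^{3/2})$. Raise its diagonal entries to one.

Consider all matrices between $0$ and $(n^{0.45}+1)I$ in the PSD order that have unit diagonal, agree with $Y$ on edges, and have the same sum over non-edges. They all give the same value of $H$. Replace $Y$ by an extreme point of this set.

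Suppose that $r$ of its eigenvalues lie strictly between the two bounds. Then $r(r+1)/2$ is at most the number of linear constraints, which is $(1/4+o(1))n^2$. Otherwise $Y$ could be perturbed in two opposite directions within the span of these eigenvectors. At most $n^{0.55}$ eigenvalues equal the upper bound. Hence $\operatorname{rank}Y\le n/\sqrt2+o(n)\le0.71n$.

Choose unit tangent vectors with Gram matrix $Y$ at a point of $M_c^d$. Place the nodes in these directions at a common distance $h$, where
$$\sin^2\kappa h=(1+t)(1-\cos\kappa),\qquad2h^2=1+t,\qquad\sinh^2\kappa h=(1+t)(\cosh\kappa-1)$$
in the three geometries. The first equation is solvable for large $n$ because $c<\pi^2/4$. The law of cosines gives $w_c(\rho_{uv})=Y_{uv}-t+tY_{uv}$. By (4),
$$\delta_{uv}=\ell(c)(t-Y_{uv})+O(t^2+Y_{uv}^2).$$
Since $(\delta-1)_+\le\delta^2$, inequality (6) gives
$$n(n-1)(D(f)-D_0)\le-\ell(c)\Gamma_n+o(n^{3/2}). \tag{13}$$

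**A uniform version of (12)** For the lower bound we must let $S$ depend on $G$. Fix a constant $K$. Let $\mathcal S$ consist of the matrices $g(Q)$ such that:

* $Q$ is symmetric, has rank at most $Kn^{0.55}$, and $Q_{uv}=\langle p_u,q_v\rangle$ for vectors of norm at most $K$;
* $g$ has supremum norm and $\frac12$-Hölder constant at most $K$ on $[-K^2,K^2]$.

**Lemma C.3.** *W.h.p., $H(S-Y)\ge-\Gamma_n-o(n^{3/2})$ for all $S\in\mathcal S$ and $Y\in\mathcal Y$ with $\|S-Y\|_1\le Kn^{3/2}$.*

*Proof.* We use two nets in the entrywise maximum norm. The functions $g$ have $\eta$-nets of log-size $O(\eta^{-2}\log(1/\eta))$. Rounding a rank factorization of $Q$ therefore gives an $n^{-0.6}$-net $\mathcal S'\subset\mathcal S$ of log-size $O(n^{1.55}\log n)$.

By Johnson & Lindenstrauss (1984), the inner products defining $Q$ and $Y$ can be preserved to within $n^{-0.22}$ in dimension $O(n^{0.44}\log n)$. So the matrices $S-Y$ have an $O(n^{-0.11})$-net of log-size $O(n^{1.44}\log^2n)$.

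Put $\tau=n^{-0.1}$ and $\mathcal Y_S=\{Y\in\mathcal Y:\|S-Y\|_1\le2Kn^{3/2}\}$. Define $H_\tau$ by replacing $\omega$ with $\min(\omega,\tau)$ in (7). For $Y\in\mathcal Y_S$, the difference $(H-H_\tau)(S-Y)$ is the inner product of $E$ with an element of
$$\mathcal A=\{(\omega(S-Y)-\tau)_+:S\in\mathcal S,\ Y\in\mathcal Y_S\}.$$
Elements of $\mathcal A$ have $O(n^{1.6})$ nonzero entries and Frobenius norm $O(n^{3/4})$. Using the second net, with centers chosen in $\mathcal A$, we obtain
$$R(\mathcal A)=O(n^{1.6-0.11}+n^{0.75+0.72}\log n)=o(n^{3/2}).$$
So the supremum of $|H-H_\tau|$ over these matrices $S-Y$ is $o(n^{3/2})$, both in expectation and w.h.p.

For $\mathcal Y_S\ne\emptyset$ let $\Phi_\tau(S)=\min_{Y\in\mathcal Y_S}H_\tau(S-Y)$. By (12), its mean is at least $-\Gamma_n-R(\mathcal A)$. It is a concave function of $E$ with Lipschitz constant $O(\sqrt{\tau n^{3/2}})=O(n^{0.7})$. Hence w.h.p. it is within
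$$O(n^{0.7+0.775}\sqrt{\log n})=o(n^{3/2})$$
of its mean for all $S\in\mathcal S'$. Finally, replacing $S$ by a nearest point of $\mathcal S'$ changes $S-Y$ by at most $n^{1.4}$ in $\|\cdot\|_1$. ∎

**Lower bound** We show that every embedding with $c\in[-C_0,\pi^2/4]$ satisfies
$$H(\delta)\ge-\ell(c)\Gamma_n-o(n^{3/2}). \tag{14}$$
We may assume $H(\delta)\le0$. Then $\|W\|_1$ and $\|\delta\|_1$ are $O(n^{3/2})$ by Proposition C.2.

In (10) we have $\sum_{u\in U}|X_{uu}-1|=O(\sqrt n)$. So only $O(n^{0.55})$ diagonal entries of $X$ exceed $\beta=1+n^{-0.05}$, and only $O(n^{0.55})$ eigenvalues exceed $n^{0.45}$. Remove these eigenvalues, then set the exceptional rows and columns to zero, and extend by zero outside $U$. The result is $\beta Y$ for some $Y\in\mathcal Y$.

The matrix $Q=W-\beta Y$ has rank $O(n^{0.55})$. By (10), its entries are inner products of bounded vectors. Hence $S=g_c(Q)/(\beta\ell(c))$ lies in $\mathcal S$ for a suitable $K$.

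Off the diagonal, $\delta_U=g_c(W)$. By (4) and Hölder's inequality,
$$\|\delta_U-\beta\ell(c)(S-Y)\|_1\le C\big(n+\|W\|_1^{3/4}\|Y\|_F^{1/2}+\|Y\|_F^2\big)=o(n^{3/2}).$$
In particular, $\|S-Y\|_1=O(n^{3/2})$. Since $H(\delta)\ge H(\delta_U)$ by (9), Lemma C.3 gives (14).

**Completion of the proof** Take $c=0$. Comparing (11) with (14) gives $\Gamma_n\ge n^{3/2}/C$. Comparing (13) with Proposition C.2 gives $\Gamma_n\le Cn^{3/2}$. The formula for $D_{opt}$ at any fixed $c<\pi^2/4$ now follows from (6), (13) and (14).

By Theorem 3.2, for $d\ge0.71n$ all optimal curvatures lie in $[-C_0,\pi^2/4+o(1)]$ for an absolute constant $C_0$. Fix $\varepsilon>0$. Since $\ell$ is strictly increasing, (13) and (14) show that w.h.p. every $c\in[-C_0,\pi^2/4-\varepsilon]$ is worse than $\pi^2/4-\varepsilon/2$. Therefore every optimal curvature equals $\pi^2/4+o(1)$. ∎
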